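# How Far Noisy Computational Systems Can Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly ergodic system recognizes only definite languages, so it can count repetitions of an input word only up to some threshold. In this paper we find the largest threshold that a given noise allows, when the recognition gap is fixed and the update between noise injections is unrestricted and possibly randomized. For every noise kernel, the error probabilities of the best $M$-word codes determine the logarithm of this threshold up to constants. The ergodicity coefficient corresponds to $M=2$. For $N$ components with independent finite noise whose rows overlap, the exact exponent is the zero-rate reliability of the noise. For $N$ bounded neurons with Gaussian noise of variance $\sigma^2$, the logarithm of the threshold is asymptotic to $N/(4\sigma^2)$ as $N\to\infty$. For fixed $N$ and $\sigma\to0$ it has order $\sigma^{-2N/(N+4)}(\ln(1/\sigma))^{2/(N+4)}$.

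## 1 Introduction

Maass and Sontag [7] proved that recurrent networks with Gaussian noise recognize only definite languages. A language $L\subseteq\Sigma^*$ is *definite* if, for some $r\ge1$, membership of a word of length at least $r$ depends only on its last $r$ letters. The least such $r$ is its *order*. A definite language is noncounting [8]: there is a least $r\geq 1$ such that
$$uz^rv\in L\iff uz^{r+1}v\in L\qquad\text{for all }u,z,v\in\Sigma^*.$$
We call this number the *index* of $L$. It measures how far a recognizer of $L$ must count. The index never exceeds the order, and the two agree over a one-letter alphabet.

Siegelmann, Roitershtein and Ben-Hur [16], building on Rabin [13] and Paz [12], showed that weak ergodicity forces definiteness on any state space (see also [2]). If the noise has ergodicity coefficient $1/\tau$, this mechanism bounds the index by $O(\tau)$. It cannot give more, since a system can retain one bit for about $\tau$ steps. Related time scales appear in work on noisy dynamical systems [3] and on cascades of channels [11]. For finite automata, Freivalds [4] and Ambainis [1] showed how to count with very few states by using a random prime modulus. Milani and Pighizzini [9] found the largest periods of one-letter probabilistic automata.

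In this paper we determine how far the bound $O(\tau)$ can be improved. Let $R$ be the largest index attainable under a given noise with a fixed gap, and let $\varepsilon_M$ be the least error with which one of $M$ messages can be sent through the noise. We prove that, up to multiplicative and additive constants depending only on the gap,
$$\ln R\ \asymp\ \sup_{M\ge2}\ \min\Big\{\sqrt{M\ln M},\ \ln\frac1{\varepsilon_M}\Big\}.$$
The noise is an arbitrary kernel between measurable spaces. For $N$ independently perturbed components the bounds give the following asymptotics.

| Noise on each component | Limit | $\ln\tau$ | $\ln R$ |
|---|---|---|---|
| a 1 becomes 0 with probability $\alpha$ | $N\to\infty$ | $N\ln\frac1\alpha$ | $\frac14N\ln\frac1\alpha$ |
| one of $q$ symbols is erased with probability $\alpha$ | $N\to\infty$ | $N\ln\frac1\alpha$ | $(1-\frac1q)N\ln\frac1\alpha$ |
| Gaussian, signal in $[-1,1]$ | $N\to\infty$ | $N/(2\sigma^2)$ | $N/(4\sigma^2)$ |
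| Gaussian, signal in $[-1,1]$ | $\sigma\to0$ | $N/(2\sigma^2)$ | $\Theta\big(\sigma^{-\frac{2N}{N+4}}(\ln\frac1\sigma)^{\frac2{N+4}}\big)$ |

The main step is the upper bound. We show that any system which counts far contains a large and very reliable code. The proof combines a martingale estimate with the word-counting argument of Morse and Hedlund [10]. The matching examples protect the counter of [1, 4] with a code. We claim no novelty for that counter, or for the special case of noiseless finite automata.

The upper bounds hold for every update rule and every alphabet, and hence for ordinary recurrent networks. They concern the index, and we do not claim them for the order when $|\Sigma|\ge2$. The lower bounds hold for both quantities, but use updates more general than a single layer of neurons.

## 2 Markov Computational Systems with a Given Noise

Let $S$ and $\Omega$ be measurable spaces. A *noise* is a transition probability function (TPF) $W(x,A)$ from $S$ to $\Omega$. It gives the distribution of the actual state when the intended state is $x$.

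**Definition 2.1** A Markov computational system (MCS) *has noise* $W$ if its operators are induced by
$$P_a(y,A)=\int_S F_a(y,dx)\,W(x,A),\qquad a\in\Sigma,\tag{1}$$
where the *updates* $F_a$ are arbitrary TPF's from $\Omega$ to $S$.

For a nonempty word $z$, the composed operator $P_z$ again has the form (1), since its last operation is $W$.

Recognition is as in [16]. We are given an initial distribution $\mu_0$ and two sets of distributions $\mathcal A,\mathcal R$ at distance at least $\rho$ in the total variation norm $\|\cdot\|_1$. The system recognizes $L$ if $P_w\mu_0\in\mathcal A$ for $w\in L$ and $P_w\mu_0\in\mathcal R$ for $w\notin L$. Throughout, the gap $\rho\in(0,2)$ and the nonempty alphabet $\Sigma$ are fixed. None of our bounds depends on $\Sigma$.

**Definition 2.2** The *counting range* $R(W)$ is the supremum of the indices of the definite languages recognized with gap $\rho$ by MCS's with noise $W$. The empty language gives $R(W)\ge1$.

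**Definition 2.3** An *$M$-word code* consists of points $x_1,\dots,x_M\in S$ and disjoint measurable sets $D_1,\dots,D_M\subseteq\Omega$. Its *error* is $\max_iW(x_i,\Omega\setminus D_i)$. The infimum of the errors of all $M$-word codes is denoted by $\varepsilon_M=\varepsilon_M(W)$. It is nondecreasing in $M$.

Suppose that a recognized language has index $r\ge2$. Then there are words $u,z,v$, with $z$ nonempty, such that $uz^{r-1}v$ differs in membership from every $uz^tv$ with $t\ge r$. Put $\nu_t=P_z^tP_u\mu_0$. Since $P_v$ does not increase distances,
$$\|\nu_{r-1}-\nu_{r-1+p}\|_1\ge\rho\qquad\text{for all }p\ge1.\tag{2}$$

The ergodicity coefficient of the noise is $\gamma=1-\sup_{x,x',A}|W(x,A)-W(x',A)|$, and we write $\tau=1/\gamma$. If $\gamma>0$, every MCS with noise $W$ is weakly ergodic. Taking $p=1$ in (2) gives $\rho\le2(1-\gamma)^{r-1}$, so
$$R(W)\le1+\tau\ln(2/\rho).\tag{3}$$
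The least sum of the two errors in a test between $W(x,\cdot)$ and $W(x',\cdot)$ is the overlap of these measures. Hence $\gamma/2\le\varepsilon_2\le\gamma$, and (3) reads $R=O(1/\varepsilon_2)$. We next replace $2$ by an arbitrary $M$.

## 3 The Periodicity Theorem

Let $g(M)$ be the largest order of a permutation of $M$ points. It is nondecreasing and at least $M$. Landau [6] proved that $\ln g(M)\sim\sqrt{M\ln M}$.

**Theorem 1** *Let $P$ have the form (1), and let $\nu_t=P^t\nu_0$ for any distribution $\nu_0$. Suppose that $M\ge2$ and $\varepsilon_M>0$. For every integer*
$$T\ \ge\ \frac{10^5M^2g(M)^3}{\rho^3\,\varepsilon_M}$$
*there is $p\in\{1,\dots,g(M)\}$ such that $\|\nu_T-\nu_{T+p}\|_1<\rho$.*

By (2), with $T=r-1$, the theorem has the following consequence.

**Corollary 3.1** *For every noise $W$ and every $M\geq2$ with $\varepsilon_M>0$,*
$$R(W)\le1+\frac{10^5M^2g(M)^3}{\rho^3\,\varepsilon_M}.$$

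*Proof of Theorem 1.* Put
$$\ell=g(M),\qquad n=\ell+3M\le4\ell,\qquad \theta=\frac{\rho}{32M},\qquad\varepsilon=\varepsilon_M.$$
Suppose that the conclusion fails. Then for each $p=1,\dots,\ell$ there is a measurable set $A_p$ with
$$\nu_T(A_p)-\nu_{T+p}(A_p)\ge\rho/2.\tag{4}$$
Realize the system as a Markov chain $Y_0,X_1,Y_1,X_2,\dots$. Here $Y_0$ has law $\nu_0$, the state $X_t$ is the update of $Y_{t-1}$, and $Y_t$ is drawn from $W(X_t,\cdot)$. For $k\ge0$ define
$$G_{p,k}(y)=P^k(y,A_p),\qquad h_{p,k}(x)=\int W(x,dy)\,G_{p,k}(y).$$

*Step 1: an interval in which predictions hardly change.* Fix $p\le\ell$ and an integer $s$ with $-M\le s<\ell+2M$. Reveal $X_1,Y_1,\dots,X_{T-M},Y_{T-M}$ in turn. The successive conditional probabilities of the event $Y_{T+s}\in A_p$ are
$$h_{p,T+s-t}(X_t),\quad G_{p,T+s-t}(Y_t)\qquad(1\le t\le T-M).$$
We call this sequence the martingale $(p,s)$. It takes values in $[0,1]$, so its expected squared increments sum to at most $1/4$. There are $\ell n$ such martingales.

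The set $\{1,\dots,T-M\}$ contains $K=\lfloor(T-M)/n\rfloor$ disjoint intervals of length $n$, and $K\ge T/(4\ell)-2\ge0.9\,T/(4\ell)$. Within one of these intervals, the expected squared increments of all the martingales together sum to at most
$$\omega=\frac{\ell n}{4K}\le\frac{4.5\,\ell^3}{T}.\tag{5}$$
From now on fix $t$ so that this interval is $\{t+i:-M\le i<\ell+2M\}$, and put $k=T-t$.

*Step 2: reliable states.* Consider the vectors
$$\mathbf h(x)=(h_{p,k+j}(x))_{p,j},\qquad \mathbf G(y)=(G_{p,k+j}(y))_{p,j},$$
indexed by $1\le p\le\ell$ and $0\le j<M$, with the maximum norm. Call $x\in S$ *reliable* if
$$W\big(x,\{y:\|\mathbf G(y)-\mathbf h(x)\|>\theta\}\big)<\varepsilon.$$
We claim the following.

(∗) *There are no $M$ reliable states whose vectors $\mathbf h$ are pairwise more than $2\theta$ apart.*

Indeed, for such states $x_i$ the sets $\{y:\|\mathbf G(y)-\mathbf h(x_i)\|\le\theta\}$ would be disjoint. They would form an $M$-word code with error less than $\varepsilon_M$.

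Call a trajectory *good* if

(a) each of the $\ell n$ martingales oscillates by at most $\theta$ on the chosen interval, and

(b) $X_{t+i}$ is reliable for $-M\le i<\ell+M$.

By Kolmogorov's maximal inequality for martingales, applied at level $\theta/2$, condition (a) fails with probability at most $4\omega/\theta^2$.

For $i$ as in (b), coordinate $(p,j)$ of $\mathbf G(Y_{t+i})-\mathbf h(X_{t+i})$ is an increment of the martingale $(p,i+j)$ within the interval. Different triples $(p,i,j)$ give different increments. Therefore
$$\varepsilon\sum_i\Pr[X_{t+i}\text{ is not reliable}]\le\sum_i\Pr\big[\|\mathbf G(Y_{t+i})-\mathbf h(X_{t+i})\|>\theta\big]\le\frac{\omega}{\theta^2}.$$
Together with (5) and the assumption on $T$, this gives
$$\Pr[\text{the trajectory is not good}]\le\frac{5\omega}{\theta^2\varepsilon}\le\frac{23040\,M^2\ell^3}{\rho^2\varepsilon T}<\frac\rho4.\tag{6}$$

*Step 3: coloring the states.* By (∗), there are at most $M-1$ vectors such that the vector of every reliable state is within $2\theta$ of one of them. Fix $p$. The numbers $\lambda$ which lie within $2\theta$ of $h_{p,k}(x)$ for some reliable $x$ are thus covered by at most $M-1$ intervals of length $8\theta$. Their total length is less than $\rho/4$. Define
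$$\Delta_p(\lambda)=\Pr[h_{p,k}(X_t)>\lambda]-\Pr[h_{p,k}(X_{t+p})>\lambda].$$
We have $\Delta_p\le1$, and by (4),
$$\int_0^1\Delta_p(\lambda)\,d\lambda=\nu_T(A_p)-\nu_{T+p}(A_p)\ge\rho/2.$$
Hence we can choose $\lambda_p$ such that
$$\Delta_p(\lambda_p)>\rho/4,\qquad |h_{p,k}(x)-\lambda_p|>2\theta\ \text{ for all reliable }x.\tag{7}$$
The *color* of $x$ is the set $\{p:h_{p,k}(x)>\lambda_p\}$. Let $\chi_i$ be the color of $X_{t+i}$.

*Step 4: few color words occur.* For $1\le m\le M$, let $\mathcal F_m$ be the set of all words $\chi_i\chi_{i+1}\cdots\chi_{i+m-1}$ with $-M\le i\le\ell$, collected over all good trajectories. We show that $|\mathcal F_M|\le M-1$.

Take two different words of $\mathcal F_M$, starting at positions $i$ and $i'$ of good trajectories $X$ and $X'$. For some $j<M$ and some $p$, the numbers
$$h_{p,k}(X_{t+i+j})\quad\text{and}\quad h_{p,k}(X'_{t+i'+j})$$
lie on opposite sides of $\lambda_p$. By (b) and (7), they differ by more than $4\theta$.

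Now $h_{p,k+j}(X_{t+i})$ and $h_{p,k}(X_{t+i+j})$ are both values of the martingale $(p,i+j)$ in the chosen interval. By (a) they differ by at most $\theta$, and the same holds for $X'$. It follows that
$$\|\mathbf h(X_{t+i})-\mathbf h(X'_{t+i'})\|>2\theta.$$
Choose one occurrence of each word of $\mathcal F_M$. The states at which these occurrences start are reliable, so (∗) proves the claim.

*Step 5: a common period.* Good trajectories exist by (6), and deleting the last letter maps $\mathcal F_{m+1}$ onto $\mathcal F_m$. Thus
$$1\le|\mathcal F_1|\le\dots\le|\mathcal F_M|\le M-1,$$
and $|\mathcal F_m|=|\mathcal F_{m+1}|$ for some $m<M$. Each word of $\mathcal F_m$ then has exactly one extension in $\mathcal F_{m+1}$. Consequently there is a single map $f:\mathcal F_m\to\mathcal F_m$ which, on every good trajectory, sends the word at position $i$ to the word at position $i+1$, for $-M\le i<\ell$. Where this does not prescribe $f$, let it be the identity.

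The word at position $0$ is an image under $f^M$, so it lies on a cycle of $f$. Let $p_*$ be the least common multiple of all the cycle lengths of $f$. This is the order of a permutation of fewer than $M$ points, so $p_*\le\ell$. On every good trajectory the words at positions $0$ and $p_*$ agree, and in particular $\chi_0=\chi_{p_*}$. By (6), $\Delta_{p_*}(\lambda_{p_*})<\rho/4$. This contradicts (7). ∎

## 4 Systems That Count

We next construct systems whose index is limited only by the size and the error of a code. We use the convention $1/0=\infty$.

**Theorem 2** *There is $c=c(\rho)>0$ such that, for every noise $W$ and every $M\ge2$,*
$$R(W)\ \ge\ c\,\min\Big\{e^{c\sqrt{M\ln M}},\ \frac1{\varepsilon_M}\Big\}.$$
*If the measures $W(x,\cdot)$ have no atoms, deterministic updates suffice.*

*Proof.* Put $\eta=(2-\rho)/12$ and
$$r=\Big\lfloor\min\Big\{\exp\Big(\frac\eta{16}\sqrt{M\ln M}\Big),\ \frac{\eta^2}{2\varepsilon_M}\Big\}\Big\rfloor.$$
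Since $R\ge1$, by decreasing $c$ we may assume that $r\ge1$ and that $M$ is large in terms of $\rho$. We recognize the language $\Sigma^r$, which is definite and has index $r+1$. All letters act in the same way. Put $\kappa=\eta/r$ and $\beta=\eta^2/r$.

*The ideal counter* is that of [1, 4]. Let $b=\frac14\sqrt{M\ln M}$. By the prime number theorem, the number of primes in $(b,2b]$ lies between $b/(2\ln b)$ and $2b/\ln b$. The states are a dead state $\dagger$ and the pairs $(p,j)$, where $p$ is such a prime and $j\in\mathbb Z_p$. For large $M$ there are at most $1+4b^2/\ln b\le M$ states, and also
$$\ln(r/\eta^2)\le\eta b/2.\tag{8}$$

Define the successor map by $s(p,j)=(p,j+1)$ and $s(\dagger)=\dagger$. The counter starts at $(p,0)$ with $p$ uniformly distributed. At each step it moves to $\dagger$ with probability $\kappa$, and otherwise applies $s$. The accepting states are the pairs $(p,r\bmod p)$. Its acceptance probability at time $t$ is bounded as follows.

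- If $t=r$, it is $(1-\kappa)^r\ge1-\eta$.
- If $t\ne r$ and $t\le r/\eta^2$, acceptance requires $p$ to divide $t-r$. By (8), at most $\eta b/(2\ln b)$ primes larger than $b$ do so. The probability is at most $\eta$.
- If $t>r/\eta^2$, it is at most $(1-\kappa)^t\le e^{-1/\eta}\le\eta$.

*The noisy counter.* Since $\varepsilon_M<\beta$, there is a code $(x_i,D_i)$ with error at most $\beta$, indexed by the states of the counter. Enlarge one $D_i$ so that these sets partition $\Omega$. On $D_i$ the update outputs $x_\dagger$ with probability $\kappa$, and $x_{s(i)}$ otherwise. If the noise has no atoms, we may instead choose $D_i'\subseteq D_i$ with $W(x_i,D_i')=\kappa$, and output $x_\dagger$ on $D_i'$ and $x_{s(i)}$ on $D_i\setminus D_i'$.

Let $\mu_0$ be the average of the measures $W(x_{(p,0)},\cdot)$, and let $J_t$ be the index of the intended codeword at time $t$. With either update, $J_t$ is a Markov chain whose transition law from $i$ dominates
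$$\kappa\,\delta_\dagger+(1-\kappa-\beta)\,\delta_{s(i)}.$$
Couple it to the ideal counter, with the same initial state. With probability $\kappa$ both chains move to $\dagger$, and with probability $1-\kappa-\beta$ both apply $s$. The probability $e_t$ that they disagree satisfies
$$e_0=0,\qquad e_{t+1}\le(1-\kappa)e_t+\beta.$$
Hence $e_t\le\beta/\kappa=\eta$ for all $t$. This is an explicit instance of the stability principle of [13, 16].

The actual state lies in $D_{J_t}$ with probability at least $1-\beta\ge1-\eta$. Let $B$ be the union of the sets $D_i$ over the accepting states $i$. Then $P_w\mu_0(B)\ge1-3\eta$ if $|w|=r$, and $P_w\mu_0(B)\le3\eta$ otherwise. These two inequalities define sets $\mathcal A$ and $\mathcal R$ at distance at least $2(1-6\eta)=\rho$. ∎

## 5 A Characterization of the Counting Range

The two bounds meet at the following quantity, which depends on the noise alone.

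**Definition 5.1** For a noise $W$, let
$$\Lambda(W)=\sup_{M\ge2}\ \min\Big\{\sqrt{M\ln M},\ \ln\frac1{\varepsilon_M(W)}\Big\}.$$

**Theorem 3** *There are positive constants $c,C$, depending only on $\rho$, such that every noise $W$ satisfies*
$$c\,\Lambda(W)-C\ \le\ \ln R(W)\ \le\ C\,\Lambda(W)+C.$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound assume $\Lambda<\infty$, and take the least $M\ge2$ with $\sqrt{M\ln M}>\Lambda$. By the definition of $\Lambda$ we have $\ln(1/\varepsilon_M)\le\Lambda$. By the minimality of $M$ we have $\sqrt{M\ln M}=O(\Lambda+1)$. Corollary 3.1 and Landau's estimate complete the proof. ∎

In both Corollary 3.1 and Theorem 2, the factor $1/\varepsilon_M$ occurs to the first power. When reliability is the binding constraint, the two bounds can therefore give the exact exponent, as the next section shows.

## 6 Examples of Noisy Systems

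### 1. Parallel Components with Finite Noise

Let $V$ be a fixed stochastic matrix with $q$ rows and finitely many columns. Suppose that $N$ components are updated together and then perturbed independently by $V$, so that $W=V^{\otimes N}$. For deterministic updates this is a case of the synchronous model of [16]. Our lower bounds also use the shared coin of Theorem 2. Define
$$d(x,x')=-\ln\sum_y\sqrt{V(x,y)V(x',y)},\qquad E_0=\max_Q\sum_{x,x'}Q(x)Q(x')\,d(x,x'),$$
where $Q$ ranges over distributions on the rows. The matrix is *scrambling* if every two rows have a common positive column, that is, if $d$ is finite. In that case $E_0$ is the *zero-rate reliability* of $V$.

We use the following theorem of Shannon, Gallager and Berlekamp [15]. If $V$ is scrambling, then for every $\delta>0$ there is an $M$ such that, for all large $N$,
$$\varepsilon_M(V^{\otimes N})\ge e^{-N(E_0+\delta)}.\tag{9}$$
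They prove this for the average error, which is at most the maximal error.

Let $M_0(N)$ be the largest size of a code of error zero for $V^{\otimes N}$. Shannon's *zero-error capacity* [14] is $C_0=\lim_N N^{-1}\ln M_0(N)$.

**Theorem 4** *Let $V$ be fixed and let $N\to\infty$.*

*(a) If $V$ is scrambling, then $N^{-1}\ln R(V^{\otimes N})\to E_0$.*

*(b) Otherwise $C_0>0$, and $N^{-1}\ln\ln R(V^{\otimes N})\to C_0/2$.*

*Proof.* (a) Fix $\delta>0$. Corollary 3.1, with the constant $M$ of (9), gives $\ln R\le N(E_0+\delta)+O(1)$.

For the lower bound we use a standard random code (compare [5]). Draw $M=N^2$ words with independent letters from an optimal $Q$. Since $d$ is bounded, Hoeffding's inequality and a union bound show that, for large $N$, some choice satisfies $\sum_kd(x_{i,k},x_{j,k})\ge N(E_0-\delta)$ for all $i\ne j$. With maximum likelihood decoding, the error of word $i$ is at most
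$$\sum_{j\ne i}\sum_y\sqrt{W(x_i,y)W(x_j,y)}\le N^2e^{-N(E_0-\delta)}.$$
As $\sqrt{M\ln M}/N\to\infty$, Theorem 2 gives $\ln R\ge N(E_0-\delta)-O(\ln N)$.

(b) Two rows have disjoint supports, so $M_0=M_0(N)\ge2^N$. Let $v_0$ be the least positive entry of $V$. Among any $M_0+1$ codewords, two have a common possible output, which lies outside at least one of their decoding sets. Thus $\varepsilon_{M_0+1}\ge v_0^N$, while $\varepsilon_{M_0}=0$. Theorem 2 at $M_0$ and Corollary 3.1 at $M_0+1$ give $\ln R=\Theta(\sqrt{M_0\ln M_0})$. Taking logarithms proves the claim. ∎

We can now say by how much (3) overestimates the counting range.

**Corollary 6.1** *Suppose that $V$ is scrambling and that its $q$ rows are not all equal. Let $1/\tau$ be the ergodicity coefficient of $V^{\otimes N}$. Then, as $N\to\infty$,*
$$\tau^{1/4-o(1)}\le R(V^{\otimes N})\le\tau^{1-1/q+o(1)}.$$
*Both exponents are attained.*

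*Proof.* Let $d_*=\max d(x,x')>0$. The uniform distribution on a maximizing pair gives $E_0\ge d_*/2$. Since $d(x,x)=0$ and $\sum_xQ(x)^2\ge1/q$, we also have $E_0\le(1-1/q)d_*$.

For distributions $\mu,\nu$ on a finite set,
$$\tfrac12\Big(\sum\sqrt{\mu\nu}\Big)^2\le\sum\min(\mu,\nu)\le\sum\sqrt{\mu\nu},$$
where the first inequality is Cauchy–Schwarz. Hence $e^{Nd_*}\le\tau\le2e^{2Nd_*}$, and Theorem 4(a) gives both bounds.

Let $0<\alpha<1$. If a 1 becomes 0 with probability $\alpha$ and a 0 is never changed, then $\tau=\alpha^{-N}$ and $E_0=\frac14\ln(1/\alpha)$. If each of $q$ symbols is replaced by an erasure mark with probability $\alpha$, then $\tau=\alpha^{-N}$ and $E_0=(1-1/q)\ln(1/\alpha)$. ∎

For bits flipped with probability $\alpha\in(0,1)$, Theorem 4 gives $E_0=-\frac14\ln(4\alpha(1-\alpha))$. When $\alpha(1-\alpha)<1/64$, the counting range is exponentially larger than the number $2^N$ of configurations.

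### 2. Neural Networks with Gaussian Noise

Let $S=[-1,1]^N$ and $\Omega=\mathbb R^N$, and let $W_{N,\sigma}$ add independent Gaussian noise of variance $\sigma^2$ to each coordinate. This covers networks of the type studied in [7],
$$Y_{t+1}=\varphi(AY_t+b_a)+\sigma Z_{t+1},$$
with arbitrary weights, input-dependent biases $b_a$, standard Gaussian vectors $Z_t$, and any measurable activation $\varphi$ with values in $[-1,1]$. Write $\Phi$ for the standard normal distribution function. Then $\gamma=2\Phi(-\sqrt N/\sigma)$, so $\ln\tau\sim N/(2\sigma^2)$ in both limits below.

**Theorem 5** *(a) For fixed $\sigma$ and $N\to\infty$,*
$$\ln R(W_{N,\sigma})\sim\frac N{4\sigma^2}.$$
*(b) For fixed $N$ and $\sigma\to0$, with constants depending on $N$ and $\rho$,*
$$\ln R(W_{N,\sigma})=\Theta\Big(\sigma^{-2N/(N+4)}\big(\ln\tfrac1\sigma\big)^{2/(N+4)}\Big).$$

*Proof.* Let $s_M$ be the largest minimum distance among $M$ points of the cube. Testing between the closest two codewords, and decoding to the nearest codeword, give respectively the two bounds
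$$\Phi\Big(-\frac{s_M}{2\sigma}\Big)\le\varepsilon_M\le M\exp\Big(-\frac{s_M^2}{8\sigma^2}\Big).\tag{10}$$

(a) Points of the cube satisfy Plotkin's inequality
$$\sum_{i<j}|x_i-x_j|^2\le M\sum_i|x_i|^2\le M^2N,$$
so $s_M^2\le2NM/(M-1)$. For each fixed $M$, Corollary 3.1 and (10) yield
$$\limsup_{N\to\infty}\frac{\ln R}N\le\frac M{4(M-1)\sigma^2}.$$
Now let $M\to\infty$. Conversely, by Hoeffding's inequality, $M=N^2$ random points of $\{-1,1\}^N$ have all their squared distances at least $(2-o(1))N$, with probability tending to one. Theorem 2 and (10) give the matching lower bound.

(b) A grid and a volume estimate show that $s_M=\Theta(M^{-1/N})$. By (10), there are positive constants $c_N,C_N$ with
$$c_NM^{-2/N}\sigma^{-2}-\ln M\le\ln\frac1{\varepsilon_M}\le C_N\big(M^{-2/N}\sigma^{-2}+1\big).$$
Take
$$M_*=\Big\lceil\sigma^{-4N/(N+4)}\big(\ln\tfrac1\sigma\big)^{-N/(N+4)}\Big\rceil.$$
At $M=M_*$, both $\sqrt{M\ln M}$ and $\ln(1/\varepsilon_M)$ have the order stated in (b). The first is increasing in $M$ and the second is nonincreasing, so $\Lambda$ lies between their values at $M_*$. Theorem 3 completes the proof. ∎

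The lower bounds in Theorem 5 can be realized by threshold circuits. Apply the construction of Theorem 2 with nearest-codeword decoding, and take each $D_i'$ to be the intersection of $D_i$ with a half-space. The update is then deterministic and constant on each of finitely many polyhedra. It is therefore computed by a feedforward threshold network with a linear output layer, whose hidden units are noiseless and whose $N$ recurrent units are noisy.
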